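# The Minimum Length of Nonparametric Sufficient Representations through Randomized Rounding and Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary of a dataset is approximately sufficient if a synthetic dataset with nearly the same joint law can be generated from it, whichever member of the model produced the data. For regular $k$-parameter models, Hayashi and Tan (2018) showed that the shortest such summary of $n$ observations has length about $(k/2)\log n$. This holds whether the encoder sees only the data (blind) or is told the true distribution (visible). We solve the nonparametric problem for $s$-Hölder densities on $[0,1]^d$ that are bounded away from zero, for every $s$, every $d$ and every fixed total variation error in $(0,1)$. The blind length is of order $n^{d/(2s)}$ for $s\ge d/2$, and is asymptotic to $\frac{d-2s}{2\min\{s,2\}}\,n\log n$ for $s<d/2$. The visible length is of order $n^{d/(2s+d)}$ for $s>d/2$ and $n^{1-s/d}$ for $s<d/2$, and we find the exact logarithmic factor at $s=d/2$. The two lengths therefore always differ polynomially. For $s<d/2$, both are polynomially larger than the information that the sample carries about the density.

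## 1 Introduction

Task-agnostic compression replaces a sample $X=(X_1,\dots,X_n)$ from an unknown density $f$ by a short representation $R$ before its use is known. The natural requirement is sufficiency: from $R$ alone, one should be able to generate a synthetic sample whose joint law is close to that of $X$. Every estimator, test or training algorithm then behaves on the synthetic sample almost as it would on the real one. Exact sufficiency permits essentially no reduction in nonparametric models, so the question is how short an approximately sufficient representation can be.

A first guess is that $R$ needs about as much space as a good density estimate. This predicts the correct length in regular parametric models. For an $s$-smooth density in dimension $d$, it predicts $n^{d/(2s+d)}$. We examine this prediction in the two standard settings.

1. *Blind encoding:* $R$ is computed from the sample. Here the prediction fails for every $s$ and $d$.
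2. *Visible encoding:* $R$ is drawn by an encoder that knows $f$. Here the prediction holds if and only if $s>d/2$.

Approximate sufficiency goes back to Le Cam (1964). The closest work is that of Hayashi and Tan (2018), who posed the minimum length problem in both settings. For regular $k$-parameter families they obtained $(k/2+o(1))\log n$ in each, with strong converses. Binning arguments from the theory of asymptotic equivalence give some upper bounds for smooth densities (Carter, 2002). Storage constraints have also been studied for a prescribed nonparametric task, such as estimation (Zhu and Lafferty, 2018). Gaps between blind and visible compression are known in a different model, where each observation has a freshly drawn distribution (Koashi and Imoto, 2001; Anshu et al., 2022). To our knowledge, the minimum length had not been determined in either setting for any nonparametric smoothness class.

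This paper makes three contributions.

1. We determine the blind length up to constants when $s\ge d/2$, and with its exact leading constant when $s<d/2$. That constant has a second transition at $s=2$.
2. We determine the visible length up to constants for all $s$ and $d$. At $s=d/2$, the answer depends on the parity of $d$.
3. We prove all lower bounds for every error below one, so tolerating a large error does not change the rates.

Section 2 defines the problem and gives two general lemmas. Section 3 constructs the representations, Section 4 states the upper and lower bounds, and Section 5 concludes. Proofs are in the appendices.

**Notation.** Logarithms are natural, and $|\cdot|$ is the Euclidean norm. Total variation distance and Kullback–Leibler divergence are written $\mathrm{TV}$ and $\mathrm{KL}$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed parameters $d,s,B,\varepsilon$ below. The sample size $n$ is large. Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into $K_j=2^{jd}$ dyadic cubes. For $x\in Q\in\mathcal Q_j$, let $z_Q(x)\in[0,1]^d$ be the rescaled position of $x$ in $Q$. The number of sample points in $Q$ is $N_Q$.

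## 2 Approximately sufficient representations

### 2.1 Blind and visible schemes

**Definition 1 (Hölder densities).** Write $s=\underline s+\alpha$, with $\underline s\ge0$ an integer and $\alpha\in(0,1]$. Let $\|g\|_{C^s}$ be the largest of the sup norms of the partial derivatives of $g$ of order at most $\underline s$ and the $\alpha$-Hölder seminorms of those of order $\underline s$. For fixed $B>1$, let $\mathcal F$ be the set of densities on $[0,1]^d$ with $\|f\|_{C^s}\le B$ and $f\ge1/B$. Let $P_f$ be the joint law of $n$ independent draws from $f$.

**Definition 2 (Schemes).** A scheme has a finite set $\mathcal R$ of messages and a decoder $(D_r)_{r\in\mathcal R}$, where each $D_r$ is a law on $([0,1]^d)^n$. A *blind* encoder draws $R$ from a Markov kernel $e(\cdot\mid X)$, where $X\sim P_f$. A *visible* encoder draws $R$ from a law that may depend arbitrarily on $f$. The output is $\widehat X\sim D_R$. The length of the scheme is $\log|\mathcal R|$, and its error is
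$$\sup_{f\in\mathcal F}\mathrm{TV}\big(\mathrm{Law}_f(\widehat X),P_f\big).$$

Fix $\varepsilon\in(0,1)$. Let $L_{\rm b}(n)$ and $L_{\rm v}(n)$ be the minimum lengths of blind and visible schemes with error at most $\varepsilon$. Clearly $L_{\rm v}\le L_{\rm b}$.

### 2.2 Two bounds on the reconstruction error

The *canonical decoder* of a blind encoder lets $D_r$ have Lebesgue density proportional to $x\mapsto e(r\mid x)$. The first lemma shows that, with this decoder, unbiased rounding errors add in squares.

**Lemma 1.** Let $X$ have a density on a cube proportional to $\exp\{\sum_\lambda\theta_\lambda T_\lambda(x)\}$, with finitely many bounded statistics $T_\lambda$. Let $\Delta_\lambda>0$. Given $X$, round each $T_\lambda(X)/\Delta_\lambda$ independently and without bias to an adjacent integer $R_\lambda$. Then the canonical decoder has error at most $\frac14(\sum_\lambda\theta_\lambda^2\Delta_\lambda^2)^{1/2}$.

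The second lemma turns a continuous auxiliary variable into a finite message. It is a version of the soft covering argument of Wyner (1975) and Cuff (2013), made uniform over a family.

**Lemma 2.** Let $p_1,\dots,p_N$ be densities on a cube. Let $\ell_i(\cdot\mid x)$ be probability densities with respect to a probability measure $\nu$. Suppose that, for nonnegative functions $\alpha_i,\beta$ and all $i$,
$$p_i(x)\ell_i(w\mid x)=\alpha_i(w)\beta(w,x),\qquad \mathbb E_{X\sim p_i}\mathrm{KL}\big(\ell_i(\cdot\mid X)\nu\,\|\,\nu\big)\le H.$$
Then, for $\delta\in(0,1)$, the family has a visible scheme with error at most $\delta$ and length at most $C_\delta(H+1)+\log(1+\log_2N)$.

### 2.3 Connection to decision theory and universal coding

A scheme with error $\varepsilon$ changes the risk of every procedure, under every loss in $[0,1]$ and every $f$, by at most $\varepsilon$. A natural benchmark for its length is the minimax redundancy, which is the largest mutual information between $f$ and $X$ over all priors. In regular parametric models this is about $(k/2)\log n$, and it agrees with both lengths. For $\mathcal F$ it is of order $n^{d/(2s+d)}$ (Yang and Barron, 1999). We use this fact only for comparison.

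## 3 Construction of the representations

### 3.1 Approximation by an exponential family

As in Barron and Sheu (1991), we approximate $\log f$, whose $C^s$ norm is bounded over $\mathcal F$. Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lfloor s\rfloor$ on each cube of $\mathcal Q_j$, and let $\Pi_{-1}=0$. Taylor's theorem gives $\|g-\Pi_jg\|_\infty\lesssim2^{-js}\|g\|_{C^s}$.

Let $f_J\propto\exp(\Pi_J\log f)$. Then $\|f_J/f-1\|_\infty\lesssim2^{-Js}$, so $\mathrm{TV}(P_f,P_{f_J})\le C\sqrt n\,2^{-Js}$. Take the smallest $J$ for which this bound is at most $\varepsilon/4$. Then $K_J\asymp n^{d/(2s)}$.

Let $(\psi_\lambda)_{\lambda\in\mathcal I_j}$ be an orthonormal basis of the range of $\Pi_j-\Pi_{j-1}$, with each function supported on one cube of $\mathcal Q_{j-1}$ when $j\ge1$. Then $|\mathcal I_j|\lesssim K_j$. Define
$$T_\lambda(x)=\frac1{\sqrt n}\sum_{i=1}^n\psi_\lambda(x_i),\qquad\theta_\lambda=\sqrt n\,\langle\log f,\psi_\lambda\rangle,\qquad\tau_j=2^{-js}\sqrt{n/K_j}.$$
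The density of $P_{f_J}$ is proportional to $\exp(\sum_{j\le J}\sum_{\lambda\in\mathcal I_j}\theta_\lambda T_\lambda)$. For $j\le J$ and $\lambda\in\mathcal I_j$,
$$|\theta_\lambda|\lesssim\tau_j,\qquad\mathbb E_{f_J}T_\lambda^2\lesssim1+\tau_j^2.\tag{3.1}$$
Indeed, $\|\psi_\lambda\|_1\lesssim K_j^{-1/2}$, and both $\log f$ and $f_J$ are uniformly within $O(2^{-js})$ of the range of $\Pi_{j-1}$, to which $\psi_\lambda$ is orthogonal.

### 3.2 Blind encoding

**The case $s\ge d/2$.** Apply Lemma 1 with $\Delta_\lambda=c\,2^{-(J-j)(s+1)}$ for $\lambda\in\mathcal I_j$, $j\le J$, where $c$ is small.

**The case $s<d/2$.** We round the sample points themselves with triangular kernels, a device used for reconstruction by Carter (2002). To handle high smoothness, we round along sets on which the local polynomial moments are constant.

Let $v(z)$ list the $k_0$ nonconstant monomials on $[0,1]^d$ of degree less than $s$, so that $k_0=0$ if $s\le1$. Fix an integer $m>k_0$ and $\eta\in(0,1)$. Choose $j$ with $K_j\asymp n/\log n$, and define $\rho,\delta,t$ by
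$$\rho=\min\{s,2\},\qquad\delta=n^{-1/\min\{s,1\}},\qquad2^{-js}t^\rho=\frac1{\sqrt n\log n}.\tag{3.2}$$
Thus $t=n^{-(d-2s)/(2d\rho)+o(1)}$. A *$\delta$-cell* is a cell of the grid of mesh $\delta$.

The encoder records all $N_Q$, $Q\in\mathcal Q_j$. It splits the points of each cube, in order of appearance, into groups of size $m$ and fewer than $m$ leftover points. In the coordinates $z_Q$, a group is a point $z=(z_1,\dots,z_m)\in[0,1]^{md}$, with moments $M(z)=\sum_iv(z_i)$.

The values of the partial derivatives of $v$ span $\mathbb R^{k_0}$, since no nonzero combination of the entries of $v$ is constant. We can therefore select one coordinate of each of $z_1,\dots,z_{k_0}$ so that the Jacobian determinant of $M$ in these coordinates is a nonzero polynomial. Let $y$ collect the other $md-k_0$ coordinates. The map $z\mapsto(M,y)$ is a local diffeomorphism almost everywhere.

Exhaustion by small boxes now gives finitely many disjoint open sets $O_b\subset(0,1)^{md}$. Each is mapped diffeomorphically onto a box $O_b'\times O_b''$, and the inverse is smooth and nonsingular up to the boundary. We choose these sets, and Lipschitz functions $\chi_b$ with values in $[0,1]$ and compact support in $O_b''$, so that
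$$\sum_b\int_{O_b}\chi_b(y)\,dz\ge1-\eta.\tag{3.3}$$
These choices do not depend on $n$.

For $k\in t\mathbb Z^{md-k_0}$, let $\Lambda_k(y)=\prod_i(1-|y_i-k_i|/t)_+$. These functions satisfy $\sum_k\Lambda_k(y)=1$ and $\sum_kk\Lambda_k(y)=y$. Each group is encoded independently.

- If $z\in O_b$, then with probability $\chi_b(k)\Lambda_k(y)$ send the *short message* consisting of $b$, $k$ and the $\delta$-cell of $M(z)$.
- In all remaining cases, send the *long message* consisting of the $\delta$-cell of $z$.

A leftover point is encoded by its $\delta$-cell. Each group and leftover point is decoded canonically, and the $n$ resulting points are permuted uniformly at random.

### 3.3 Visible encoding

Call a level $j\le J$ *coarse* if $\tau_j>1$, *fine* if $K_j>n$, and *intermediate* otherwise. Set
$$\kappa=\sqrt{\log n}\ \text{ if }s=d/2\text{ is an integer},\qquad\kappa=1\ \text{ otherwise}.\tag{3.4}$$

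At a fine level, re-expand $(\Pi_j-\Pi_{j-1})\log f$ in the monomials $z_Q^\omega$, $Q\in\mathcal Q_j$. The contribution of this level to the log-likelihood becomes $\sum_{Q,\omega}\theta_{Q,\omega}U_{Q,\omega}$, where
$$U_{Q,\omega}=\sum_{X_i\in Q}z_Q(X_i)^\omega\in[0,N_Q],\qquad|\theta_{Q,\omega}|\le q_j:=C2^{-js}.$$

Let $v_j=1$ at coarse levels and $v_j=\kappa/\tau_j$ at intermediate levels. Given $X\sim P_{f_J}$, draw independently
$$W_\lambda\sim\mathcal N(T_\lambda+v_j\theta_\lambda,\,v_j),\qquad W_{Q,\omega}\sim\mathrm{Poisson}\big((q_j+\theta_{Q,\omega})U_{Q,\omega}\big),\tag{3.5}$$
using the Gaussian variables at coarse and intermediate levels and the Poisson variables at fine levels. The shifts by $\theta$ make the law of $X$ given $W$ independent of $f$. Lemma 2 then converts $W$ into a finite message. The Gaussian step is a form of the Hubbard–Stratonovich transformation, and Poisson variables of this kind are used for sampling by Zhang and De Sa (2019).

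## 4 Theoretical results

Define
$$\gamma_*=\frac{d-2s}{2\min\{s,2\}},\qquad V_n=\begin{cases}n^{d/(2s+d)},&s>d/2,\\ \sqrt n\,\log n,&s=d/2,\ d\text{ odd},\\ \sqrt{n\log n},&s=d/2,\ d\text{ even},\\ n^{1-s/d},&s<d/2.\end{cases}$$
All results hold for every fixed $d\ge1$, $s>0$, $B>1$ and $\varepsilon\in(0,1)$.

### 4.1 Upper bounds on the length

**Theorem 1.** If $s\ge d/2$, then $L_{\rm b}(n)\lesssim n^{d/(2s)}$. If $s<d/2$, then $L_{\rm b}(n)\le(\gamma_*+o(1))\,n\log n$.

**Theorem 2.** $L_{\rm v}(n)\lesssim V_n$.

The two bounds differ in how they treat weak coefficients. At an intermediate level, the blind encoder spends at least a constant on each coefficient, whereas the visible encoder spends about $\tau_j$. The information in such a coefficient is only of order $\tau_j^2$.

### 4.2 Minimax lower bounds

**Theorem 3.** If $s\ge d/2$, then $L_{\rm b}(n)\gtrsim n^{d/(2s)}$. If $s<d/2$, then $L_{\rm b}(n)\ge(\gamma_*-o(1))\,n\log n$.

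Definition 2 constrains only the law of $\widehat X$. The proof shows that a blind scheme must nevertheless reproduce the posterior mean of the actual input, under a suitable prior. Counting the possible posterior means gives the bound.

**Theorem 4.** $L_{\rm v}(n)\gtrsim V_n$.

Here the obstruction is that $f$ and $\widehat X$ are independent given $R$. A short message cannot create enough correlation between them.

**Corollary 4.1.** We have $L_{\rm v}(n)\asymp V_n$. Moreover, $L_{\rm b}(n)\asymp n^{d/(2s)}$ for $s\ge d/2$, and $L_{\rm b}(n)/(n\log n)\to\gamma_*$ for $s<d/2$.

For Lipschitz densities ($s=1$), the orders are as follows.

| Dimension | Redundancy | Visible length | Blind length |
|---|---|---|---|
| $d=1$ | $n^{1/3}$ | $n^{1/3}$ | $n^{1/2}$ |
| $d=2$ | $n^{1/2}$ | $\sqrt{n\log n}$ | $n$ |
| $d\ge3$ | $n^{d/(d+2)}$ | $n^{1-1/d}$ | $(d/2-1+o(1))\,n\log n$ |

**Remark 1.** Theorem 3 remains true if the encoder and decoder share a random seed that is independent of the data. Its proof uses only the Markov chain $f\to X\to\widehat X$ and inequality (B.1), which holds conditionally on the seed.

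## 5 Conclusion

In regular parametric models, the blind length, the visible length and the redundancy agree to first order. For Hölder densities we have determined both lengths, and the agreement fails. The blind length is always polynomially larger than the visible length, and the visible length matches the redundancy exactly when $s>d/2$.

We have not determined the leading constants outside the blind regime $s<d/2$, or the behavior as $\varepsilon\to0$. The results concern length only, and we make no claim that the schemes are computationally efficient.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 1

Let $P$ be the law of $(X,R)$, and let $\xi=\sum_\lambda\theta_\lambda(\Delta_\lambda R_\lambda-T_\lambda(X))$. Then $\mathbb E\xi=0$, and Hoeffding's lemma gives $\log\mathbb Ee^\xi\le\sum_\lambda\theta_\lambda^2\Delta_\lambda^2/8$.

Define $dP'=e^\xi\,dP/\mathbb Ee^\xi$. The density of $P'$ is proportional to $\exp(\sum_\lambda\theta_\lambda\Delta_\lambda r_\lambda)\,e(r\mid x)$. Under $P'$, the law of $X$ given $R=r$ is therefore $D_r$. By convexity and the chain rule,
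$$\mathrm{KL}\big(P_X\,\|\,\mathrm{Law}(\widehat X)\big)\le\mathbb E\,\mathrm{KL}(P_{X\mid R}\,\|\,D_R)\le\mathrm{KL}(P\,\|\,P')=\log\mathbb Ee^\xi.$$
Pinsker's inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Let $D_w$ have density proportional to $\beta(w,\cdot)$, and define it arbitrarily if this function cannot be normalized. Draw $w_1,\dots,w_m$ independently from $\nu$. Almost surely,
$$\widetilde p_i(x)=p_i(x)\,\frac1m\sum_{b=1}^m\ell_i(w_b\mid x)$$
is a nonnegative combination of the densities of $D_{w_1},\dots,D_{w_m}$.

Under the joint law $p_i(x)\ell_i(w\mid x)\,dx\,\nu(dw)$, we have $\mathbb E(\log\ell_i)_+\le H+1$, because $u\log u\ge-1$. Hence $\ell_i>e^h$ has probability at most $\delta/8$ for $h=8(H+1)/\delta$. Split $\ell_i$ at $e^h$. Bounding the upper part by twice its mean and the lower part by its standard deviation gives
$$\mathbb E\|\widetilde p_i-p_i\|_1\le\delta/4+\sqrt{e^h/m}\le\delta/2\qquad\text{for }m=\lceil16e^h/\delta^2\rceil.$$

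With probability at least $1/2$, therefore, $\|\widetilde p_i-p_i\|_1\le\delta$. In that case the normalization of $\widetilde p_i$ is within $\delta$ of $p_i$ in total variation. Draw $\lfloor\log_2N\rfloor+1$ independent lists of length $m$. With positive probability every $i$ is served by one of them, and their union is the required message set. ∎

### A.3 Proof of Theorem 1

**The case $s\ge d/2$.** It suffices to obtain error $\varepsilon/2$ for the laws $P_{f_J}$, since replacing $f$ by $f_J$ moves the input and the target by at most $\varepsilon/4$ each.

We have $K_j\tau_j^2=n4^{-js}\lesssim4^{(J-j)s}$. By (3.1),
$$\sum_\lambda\theta_\lambda^2\Delta_\lambda^2\lesssim c^2\sum_{j\le J}4^{-(J-j)}.$$
Lemma 1 gives error at most $\varepsilon/4$ when $c$ is small.

Let $q(r)=\prod_\lambda\{3(1+|r_\lambda|)^2\}^{-1}$, so that $\sum_rq(r)\le1$. By (3.1) and Jensen's inequality,
$$\mathbb E\log\frac1{q(R)}\lesssim\sum_{j\le J}K_j(1+J-j)\lesssim K_J.$$
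Thus $q(R)\ge e^{-CK_J}$ with probability at least $1-\varepsilon/4$. At most $e^{CK_J}$ messages satisfy this inequality. Replace all others by one dummy message.

**The case $s<d/2$.** Constants may now depend on $m$ and $\eta$. Given the counts, the groups and leftover points are independent. By Taylor's theorem for $\log f$ on a cube of side $2^{-j}$, a group has density
$$p(z)=e^{\langle\vartheta,M(z)\rangle}F(z).$$
Here $|\vartheta|\lesssim1$, and $F$ differs from a constant by $O(2^{-js})$ in $C^\rho$ norm. Moreover, $p=1+o(1)$ uniformly, and $p$ varies by $O(1/n)$ over distances $O(\delta)$.

The decoded group has density $\widehat p(z)=\sum_re(r\mid z)\,\bar p_r$, where $\bar p_r=\int p\,dD_r$. If $r$ is a long message with $e(r\mid z)>0$, then $\bar p_r=p(z)+O(1/n)$.

Now let $z\in O_b$ have coordinates $(M,y)$, and regard $F$ as a function of these coordinates. Let $r$ be a short message with node $k$ and $e(r\mid z)>0$. For large $n$, the support of $\Lambda_k$ lies in $O_b''$. Under $D_r$, given the moment coordinates, the remaining coordinates have density proportional to $\Lambda_k$ times a smooth positive Jacobian. Since $\Lambda_k$ is symmetric about $k$, their mean is $k+O(t^2)$. Hölder continuity if $\rho\le1$, and a first-order Taylor expansion if $\rho>1$, give
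$$\bar p_r=e^{\langle\vartheta,M\rangle}F(M,k)+O(2^{-js}t^\rho+1/n).$$
Consequently,
$$\widehat p(z)-p(z)=e^{\langle\vartheta,M\rangle}\sum_k\chi_b(k)\Lambda_k(y)\{F(M,k)-F(M,y)\}+O(2^{-js}t^\rho+1/n).$$
The sum is $O(2^{-js}t^\rho)$. This is immediate for $\rho\le1$. For $\rho>1$ it follows by expanding $F$ at $y$, because
$$\sum_k\chi_b(k)\Lambda_k(y)(k-y)=\sum_k\{\chi_b(k)-\chi_b(y)\}\Lambda_k(y)(k-y)=O(t^2).$$

By (3.2), $\mathrm{KL}(\widehat p\,\|\,p)\lesssim\|\widehat p-p\|_\infty^2=o(1/n)$. The same bound holds for each leftover point. Summing over at most $n$ independent pieces shows that the total error is $o(1)$.

By (3.3), a group produces a long message with probability at most $\eta+o(1)$. With probability $1-o(1)$ there are at most $2\eta n/m$ long messages, and otherwise we send a dummy message. The counts, the leftover points and the message types take length $O(n)$. A short message takes at most $md\log(1/t)+k_0\log(1/\delta)+O(1)$. A long message takes $md\log(1/\delta)+O(1)$. The total length is at most
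$$nd\log(1/t)+(k_0/m+2\eta d)\,n\log(1/\delta)+O(n).$$
Divide by $n\log n$ and let $n\to\infty$. Then let $m\to\infty$ and $\eta\to0$. ∎

### A.4 Proof of Theorem 2

The class $\mathcal F$ has an $\varepsilon/(4n)$-net in sup norm whose log-cardinality is polynomial in $n$. We apply Lemma 2, with $\delta=\varepsilon/2$, to the laws $P_{f_J}$ for $f$ in this net. The net adds $O(\log n)$ to the length, and the total error is at most $\varepsilon$.

The required factorization for (3.5) follows from the identities
$$e^{\theta T}e^{-(w-T-v\theta)^2/(2v)}=e^{\theta w-v\theta^2/2}\cdot e^{-(w-T)^2/(2v)},$$
$$e^{\theta U}e^{-(q+\theta)U}\{(q+\theta)U\}^w=(q+\theta)^w\cdot e^{-qU}U^w.$$
We take $\nu$ to be a product measure, so the expected divergence is a sum over coordinates. It remains to show that this sum is $O(V_n)$.

*Coarse levels.* Use the reference law $\mathcal N(0,\tau_j^2)$. By (3.1), each coordinate contributes $O(1+\log\tau_j)$. Since $\tau_j=(n^{1/(2s+d)}2^{-j})^{s+d/2}$, the total is $O(n^{d/(2s+d)})=O(V_n)$.

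*Intermediate levels.* Use $\mathcal N(0,v_j)$. A coordinate contributes
$$\frac{\mathbb E(T_\lambda+v_j\theta_\lambda)^2}{2v_j}\lesssim\frac{\tau_j}\kappa+\frac{\kappa\theta_\lambda^2}{\tau_j}.$$
With $e_j=2^{js}\|(\Pi_j-\Pi_{j-1})\log f\|_2\lesssim1$, the total is at most a constant times
$$\sqrt n\sum_{j:\ n^{d/(2s+d)}\le K_j\le n}2^{j(d/2-s)}\big(\kappa^{-1}+\kappa e_j^2\big).$$
This is $O(V_n)$ whenever $\kappa=1$.

If $s=d/2$ is an integer, then $\log f$ is bounded in the Sobolev space $H^s=B^s_{2,2}$. Our polynomials have degree $s$, so the standard approximation estimate $\sum_j4^{js}\|g-\Pi_jg\|_2^2\lesssim\|g\|_{H^s}^2$ applies (DeVore and Popov, 1988). Hence $\sum_je_j^2\lesssim1$, and the total is $O(\sqrt n(\kappa^{-1}\log n+\kappa))=O(V_n)$.

*Fine levels.* Use $\mathrm{Poisson}(q_jn/K_j)$. The divergence between Poisson laws with means $a$ and $b$ is at most $a\log_+(a/b)+b$. Here $a\le2q_jN_Q$, and $\sum_Q\mathbb EN_Q^2\lesssim n$ because $K_j>n$. Level $j$ therefore contributes $O\big(n2^{-js}\{1+\log(K_j/n)\}\big)$. The sum over fine levels is $O(n^{1-s/d})=O(V_n)$. ∎

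## Appendix B. Proofs of the lower bounds

Define $\varphi=(\varphi_1,\dots,\varphi_d)$ on $(0,1)^d$ by
$$\varphi(z)=\big(z-\tfrac12\mathbf 1\big)\exp\Big\{-\sum_{i=1}^d\frac1{z_i(1-z_i)}\Big\}.$$
It is odd about the center of the cube and vanishes to infinite order at the boundary. It is analytic in the interior and nonsingular at the center, hence nonsingular almost everywhere. It therefore maps Lebesgue measure to an absolutely continuous measure on $\mathbb R^d$.

### B.1 Proof of Theorem 3

Fix a level $j$, and put $K=K_j$, $a=c_02^{-js}$ and $A=a\sqrt n$. Let $\sigma_Q$, $Q\in\mathcal Q_j$, be independent and uniform on $\{-1,1\}^d$. Define
$$f_\sigma(x)=1+a\langle\sigma_Q,\varphi(z_Q(x))\rangle,\qquad x\in Q.$$
For small $c_0$, all these densities lie in $\mathcal F$ and take values in $[1/2,2]$. Given $\sigma$, draw $X\sim P_{f_\sigma}$.

Consider a blind scheme with length $L$ and error at most $\varepsilon$. Since $e(r\mid x)\le1$, every jointly measurable family of events $E(\widehat x)$ satisfies
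$$\mathbb P\{X\in E(\widehat X)\}\le e^L\sup_{\widehat x}\mathbb P\{X\in E(\widehat x)\}.\tag{B.1}$$

Let $h_Q(x)=\mathbb E[\sigma_Q\mid X=x]$, defined for all $x$ by Bayes' formula. Put $h=(h_Q)_Q$ and $\mu=\mathbb E|h(X)|^2$.

**Lemma B.1.** Suppose $1\le A^2\le K$. Then $\mu\asymp A^2$. Moreover, for a constant $C$, let
$$\mathcal T=\Big\{x:\ \big||h(x)|^2-\mu\big|\le CA,\quad\sum_Q|h_Q(x)|^4\le\frac{CA^4}{\min\{n,K\}}\Big\}.$$
With probability at least $(1-\varepsilon)/2$,
$$X,\widehat X\in\mathcal T\qquad\text{and}\qquad\langle h(X),h(\widehat X)\rangle\ge\mu-CA.\tag{B.2}$$

*Proof.* The counts $(N_Q)$ are independent of $\sigma$. Given the counts, the pairs consisting of $\sigma_Q$ and the points in $Q$ are independent across cubes.

Let $Z_Q=\sum_{X_i\in Q}\varphi(z_Q(X_i))$. The posterior mean $h_Q$ is a Lipschitz function of the $2^d$ log-likelihoods in $Q$, and it vanishes when they all vanish. Therefore
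$$|h_Q|\lesssim\min\{1,\ a|Z_Q|+a^2N_Q\}.$$
Given $\sigma_Q$ and $N_Q$, the vector $Z_Q$ has mean $O(aN_Q)$ and fourth central moment $O(N_Q^2)$. It follows that
$$\mathbb E[|h_Q|^4\mid N_Q]\lesssim a^4N_Q^2,\qquad u(N_Q):=\mathbb E[|h_Q|^2\mid N_Q]\lesssim a^2N_Q.$$
Since $\sum_Q\mathbb EN_Q^2\le n+n^2/K$, we obtain $\mu\lesssim A^2$ and $\mathbb E\sum_Q|h_Q|^4\lesssim A^4/\min\{n,K\}$.

For the lower bound on $\mu$, note that $\mathbb E\langle h_Q,Z_Q\rangle=\mathbb E\langle\sigma_Q,Z_Q\rangle\asymp an/K$. Also $\mathbb E|Z_Q|^2\lesssim n/K+(an/K)^2\lesssim n/K$. The Cauchy–Schwarz inequality gives $\mu\gtrsim A^2$.

Given the counts, both $\langle\sigma,h(X)\rangle$ and $|h(X)|^2$ have mean $\sum_Qu(N_Q)$ and variance at most $d\sum_Qu(N_Q)\lesssim A^2$. The function $u$ is nondecreasing, because posterior means form a martingale. Nondecreasing functions of distinct multinomial counts are nonpositively correlated. Hence
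$$\operatorname{Var}\sum_Qu(N_Q)\le\sum_Q\mathbb Eu(N_Q)^2\lesssim A^4/\min\{n,K\}\lesssim A^2.$$

Let $\gamma=(1-\varepsilon)/6$. By the inequalities of Markov and Chebyshev, the event
$$\{X\in\mathcal T,\ \langle\sigma,h(X)\rangle\ge\mu-CA\}$$
has probability at least $1-\gamma$ for large $C$. The law of $(\sigma,\widehat X)$ is within $\varepsilon$ of that of $(\sigma,X)$. The same event with $\widehat X$ in place of $X$ thus has probability at least $1-\varepsilon-\gamma$.

Because the scheme is blind, the $\sigma_Q$ are independent given $(X,\widehat X)$, with means $h_Q(X)$. So $\langle\sigma-h(X),h(\widehat X)\rangle$ has conditional mean zero and conditional variance at most $d|h(\widehat X)|^2$. This variance is $O(A^2)$ when $\widehat X\in\mathcal T$. One more application of Chebyshev's inequality, followed by enlarging $C$, gives (B.2) with probability at least $1-\varepsilon-3\gamma$. ∎

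**The case $s\ge d/2$.** Take the largest $j$ with $A\ge A_0$, where the constant $A_0\ge1$ ensures $CA\le\mu/2$. Then $A\asymp1$ and $K\asymp n^{d/(2s)}\lesssim n$.

Reflecting the points in one cube $Q$ through its center preserves the law of $X$ and the set $\mathcal T$. It changes the sign of $h_Q$ and leaves the other blocks unchanged. Apply independent random reflections to all cubes. For fixed $\widehat x\in\mathcal T$, the inequalities of Hoeffding and Cauchy–Schwarz give
$$\mathbb P\{X\in\mathcal T,\ \langle h(X),h(\widehat x)\rangle\ge\mu/2\}\le\exp\Big(-\frac{\mu^2\min\{n,K\}}{8CA^4}\Big)\le e^{-cK}.$$
By (B.1) and (B.2), $(1-\varepsilon)/2\le e^{L-cK}$, which proves the claim.

**The case $s<d/2$.** Fix $\zeta\in(1,d/(2s))$ and $\eta\in(0,1/4)$, and choose $K\asymp n^\zeta$. Then $A^2\asymp n^{1-2s\zeta/d}$, and $t:=(A^{-1}\log n)^{1/2}\to0$.

Choose $\Omega\subset(0,1)^d$ of volume at least $1-\eta$ with two properties: $|\varphi|$ is bounded away from zero on $\Omega$, and the image under $\varphi$ of Lebesgue measure on $\Omega$ has a bounded density. Define
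$$G(\widehat x)=\bigcup_Q\big\{x\in Q:\ z_Q(x)\in\Omega,\ |\varphi(z_Q(x))-h_Q(\widehat x)/a|\le t\big\}.$$
If $\widehat x$ has no point in $Q$, then $h_Q(\widehat x)=0$, and $Q$ contributes nothing for large $n$. The volume of $G(\widehat x)$ is therefore at most $p:=C_\eta nt^d/K$.

On (B.2), we have $|h(X)-h(\widehat X)|^2\le4CA$. Hence at most $4CA/(at)^2=O(n/\log n)$ cubes have $|h_Q(X)-h_Q(\widehat X)|>at$. With probability $1-o(1)$, only $o(n)$ sample points share a cube with another, and at most $3\eta n$ have their rescaled position outside $\Omega$. If $X_i$ is alone in $Q$, Bayes' formula gives exactly $h_Q(X)=a\varphi(z_Q(X_i))$.

Thus, with probability at least $(1-\varepsilon)/3$, at least $(1-4\eta)n$ of the $X_i$ lie in $G(\widehat X)$. For fixed $\widehat x$, the corresponding event has probability at most $2^n(2p)^{(1-4\eta)n}$. By (B.1),
$$L\ge(1-4\eta)\,n\log(1/p)-O(n)=(1-4\eta)\Big\{\zeta-1+\frac{d-2s\zeta}4+o(1)\Big\}\,n\log n.$$
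Let $\eta\to0$. Then let $\zeta\uparrow d/(2s)$ if $s\le2$, and $\zeta\downarrow1$ if $s>2$. In both cases the constant tends to $\gamma_*$. ∎

### B.2 Proof of Theorem 4

Call a law on $\mathbb R^K$ *sub-Gaussian* if $\mathbb Ee^{\langle t,\xi\rangle}\le e^{|t|^2/2}$ for all $t$. The next lemma is a rectangle bound in the style of communication complexity. Its first step follows Hsu et al. (2012).

**Lemma B.2.** Let $H\ge0$. Let $\pi_1,\pi_2$ be sub-probability measures on $\mathbb R^K$, each at most $e^H$ times a sub-Gaussian law. Then
$$\iint\langle u,v\rangle^2\,d\pi_1(u)\,d\pi_2(v)\lesssim K+H^2.$$

*Proof.* Let $\xi$ be sub-Gaussian, let $g$ be an independent standard Gaussian vector, and let $0\preceq M\preceq I$. Then
$$\mathbb Ee^{\xi^\top M\xi/4}=\mathbb Ee^{\langle M^{1/2}g,\xi\rangle/\sqrt2}\le\mathbb Ee^{g^\top Mg/4}\le e^{\operatorname{tr}M/2}.$$
Apply $x\le t+e^{x-t}$ with $t=H+\operatorname{tr}M/2$, and rescale. For every $M\succeq0$ and $i=1,2$, this gives
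$$\int u^\top Mu\,d\pi_i\le2\operatorname{tr}M+4(H+1)\|M\|_{\rm op}.$$
Hence $\Sigma=\int uu^\top d\pi_1$ has trace $O(K+H)$ and operator norm $O(1+H)$. Apply the last display to $\pi_2$ with $M=\Sigma$. ∎

**Step 1: the prior.** Let $c_0\in(0,1)$ be small. Choose levels $j_0\le j_1$ as follows.

- If $s>d/2$, let $j_0=j_1$ be the first level with $\tau_j\le1$.
- If $s=d/2$, let $j_0$ be that same first level, and let $j_1$ be the last level with $K_j\le n^{3/4}$.
- If $s<d/2$, let $j_0=j_1$ be the last level with $K_j\le c_0n$.

With $\kappa$ as in (3.4), put
$$a_j=\frac{c_02^{-js}}\kappa,\qquad K=\sum_{j=j_0}^{j_1}K_j,\qquad\Gamma=\sum_{j=j_0}^{j_1}a_j\sqrt{nK_j},\qquad A^2=na_{j_0}^2.$$
For fixed $c_0$ we have $\Gamma\asymp V_n$ and $K=o(\Gamma^2)$. For large $n$ we have $\tau_{j_0}\le1$, and so
$$A^2\le K_{j_0},\qquad A^2\le c_0\Gamma.\tag{B.3}$$
All constants in the rest of the proof are independent of $c_0$.

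Give each cube at these levels an independent uniform sign $\sigma_Q$. Starting from $f^{(j_0)}=1$, define
$$f^{(j+1)}(x)=f^{(j)}(x)+a_jI_Q\sigma_Q\,\varphi_1(z_Q(x)),\qquad x\in Q\in\mathcal Q_j,$$
and set $f_\sigma=f^{(j_1+1)}$.

If $\kappa=1$, take $I_Q=1$. With a single level, $\|f_\sigma-1\|_{C^s}\lesssim c_0$ is immediate. With several levels, $s$ is a half-integer, and the same bound follows from $\sum_j2^{-j/2}\min\{1,2^j|x-x'|\}\lesssim|x-x'|^{1/2}$.

If $s=d/2$ is an integer, we use a stopping rule in the manner of Ajtai et al. (1984). Let $I_Q=1$ if all partial derivatives of $f^{(j)}$ of order $s$ are at most $1/(2d)$ in absolute value on $Q$, and let $I_Q=0$ otherwise. By induction, the derivatives of $f_\sigma$ of order $s$ are bounded by $1/(2d)+Cc_0$. The lower-order derivatives of $f_\sigma-1$ are $O(c_0)$.

In this case, each derivative of $f^{(j)}$ of order $s$, evaluated at the center of $Q$, is a sum of $O(\log n)$ martingale differences of size $O(c_0/\kappa)$. Its second moment is therefore $O(c_0^2)$. Its oscillation on $Q$ is $O(c_0\sum_{i<j}2^{i-j})=O(c_0)$. Chebyshev's inequality gives $\mathbb P(I_Q=0)\lesssim c_0^2$.

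In every case, for small $c_0$, we have $f_\sigma\in\mathcal F$, $1/2\le f_\sigma\le2$ and $\|f_\sigma-1\|_\infty\lesssim a_{j_0}$. Given $\sigma$, draw $X\sim P_{f_\sigma}$.

**Step 2: real samples are correlated with $\sigma$.** Let $N_Q^+$ and $N_Q^-$ count the points in the upper and lower halves of $Q$ along the first coordinate. Put
$$Y_Q=(N_Q^+-N_Q^-)/\sqrt{N_Q},$$
with $Y_Q=0$ if $Q$ is empty. This defines $Y(X)\in\mathbb R^K$.

Let $\mathcal G_j$ be generated by the signs at levels below $j$ and by the cube of $\mathcal Q_j$ containing each sample point. The probabilities of these cubes depend only on the signs at levels below $j$. The remaining signs are therefore independent and uniform given $\mathcal G_j$.

Given $\mathcal G_j$ and $\sigma$, the points of $Q\in\mathcal Q_j$ fall in its upper half independently with probability $(1+b_Q)/2$, where
$$b_Q=b_Q^0+\sigma_QI_Qa_j\frac{\|\varphi_1\|_1}{K_j\int_Qf^{(j)}}.$$
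Here $b_Q^0$ is $\mathcal G_j$-measurable and $|b_Q|\lesssim a_{j_0}$. Finer levels contribute nothing, because they integrate to zero on each half.

Given $\mathcal G_j$, the variables $\sigma_QY_Q$, $Q\in\mathcal Q_j$, are thus independent. Their means are at least $ca_jI_Q\sqrt{N_Q}$, and their second moments are at most $1+Ca_{j_0}^2N_Q$. They are also $\mathcal G_{j+1}$-measurable. Summing the martingale differences and using (B.3), we obtain
$$\langle\sigma,Y(X)\rangle\ge c\sum_j\sum_{Q\in\mathcal Q_j}a_jI_Q\sqrt{N_Q}+\Xi,\qquad\mathbb E\Xi^2\lesssim K=o(\Gamma^2).$$

Call $Q\in\mathcal Q_j$ good if $I_Q=1$ and $N_Q\ge n/(4K_j)$. Since $K_j\le c_0n$, each cube is good with probability $1-O(c_0)$. Write $\Gamma=\sum_j\sum_Qa_j\sqrt{n/K_j}$. By Markov's inequality, good cubes carry at least half of this sum with probability $1-O(c_0)$. Let $\gamma=(1-\varepsilon)/5$. For small $c_0$ and large $n$, it follows that
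$$\mathbb P\{\langle\sigma,Y(X)\rangle\ge c_1\Gamma\}\ge1-\gamma.\tag{B.4}$$

**Step 3: short messages cannot create this correlation.** Let $P_1$ be the uniform law on $([0,1]^d)^n$. Under $P_1$, given the cube of $\mathcal Q_j$ containing each point, the $Y_Q$ at level $j$ are independent normalized Rademacher sums. Conditioning successively from the finest level shows that $Y$ is sub-Gaussian under $P_1$. The law of $\sigma$ is also sub-Gaussian.

Consider a visible scheme with length $L$ and error at most $\varepsilon$. Let $\bar p$ be the marginal density of $X$. Let $\widehat p$ be the density of the absolutely continuous part of the marginal law of $\widehat X$. By convexity, $\mathrm{KL}(\bar p\,\|\,P_1)\le CA^2$. Define
$$G=\big\{x:\ \log\bar p(x)\le(CA^2+1)/\gamma,\quad\widehat p(x)\le\bar p(x)/\gamma\big\},$$
and remove from it a null set supporting the singular part of the law of $\widehat X$. Markov's inequality gives $\mathbb P(X\in G)\ge1-2\gamma$. On $G$, the law of $\widehat X$ is at most $e^{C'(A^2+1)}P_1$.

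Call a message $r$ heavy if $\mathbb P(R=r)\ge\gamma e^{-L}$. The other messages have total probability at most $\gamma$. The law of $(\sigma,\widehat X)$ is within $\varepsilon$ of that of $(\sigma,X)$, so (B.4) gives
$$\mathbb P\{\langle\sigma,Y(\widehat X)\rangle\ge c_1\Gamma,\ \widehat X\in G,\ R\text{ heavy}\}\ge1-\varepsilon-4\gamma=\gamma.$$

Put $H=L+C'(A^2+1)+\log(1/\gamma)$. Given a heavy message $r$, the variables $\sigma$ and $\widehat X$ are independent. The conditional law of $\sigma$ is at most $e^H$ times its prior, and the restriction of $D_r$ to $G$ is at most $e^HP_1$. Applying Lemma B.2 to each heavy message and averaging yields
$$\gamma c_1^2\Gamma^2\lesssim K+H^2.$$
Since $K=o(\Gamma^2)$, we get $L+C(A^2+1)\ge c\Gamma$. By (B.3), $A^2\le c_0\Gamma$. Taking $c_0$ small gives $L\gtrsim\Gamma$, and $\Gamma\asymp V_n$ for this fixed $c_0$. ∎
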